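# Algorithms for Price Regulation without Knowledge of Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal price regulation is a three-level program involving a government, a producer and customers. Algorithms for this program take the customers' demands and valuations as input. We show that a government can obtain what it needs from the producer's pursuit of profit instead. Suppose that $m$ items with known unit costs are sold under affine tariffs to customers with bounded demands and valuations, and that the producer approximately maximizes current profit. After $\mathrm{poly}(1/\varepsilon)\log m$ periods of taxation, the government knows the consumer surplus, up to an additive $\varepsilon$, at every tariff with bounded nonnegative markups. It pays no subsidy and observes only the producer's choices. It can then find price ceilings that are globally optimal among these tariffs, up to $\varepsilon$ in welfare and in the break-even constraint, for any objective that adds concave customer utilities and weighted profit. With unknown unit costs and exact accounts, prohibitions alone reach the Ramsey optimum in the same sense in $\mathrm{poly}(1/\varepsilon)\,m\log m$ periods. The second part of the paper gives lower bounds for any fixed positive tolerance in responses and observations. Order $\log m$ periods are necessary to learn the surplus. Procedures built from ceilings and caps on price indices, including the Vogelsang–Finsinger process, need exponentially many periods to approach the optimum in the worst case.

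**Keywords:** Pricing problems, three-level program optimization, Ramsey prices, learning from best responses.

## 1 Introduction

When the European Union capped roaming charges in 2007, it had to decide how high the ceilings should be. Grigoriev, van Loon and Uetz [6] formulate this decision as a three-level program: the government regulates, the producer sets prices, and customers accept or reject their contracts. They give polynomial time algorithms for a constant number of items and constraints. The input contains the demand and valuation of every customer. A government rarely has such data. Even their case study, which uses an operator's records, has to impute the valuations from competitors' tariffs. They also note that their policy conclusions depend on the choice of the welfare function.

The party that does know the market is the producer. He has no reason to share this knowledge, but he acts on it whenever he responds to a regulation. We ask whether these responses suffice to solve the government's problem, and how many are needed. There are two obstacles. Profit and welfare are not concave, so local improvement is not enough. Moreover, the producer searches for profit, while the government also cares about the surplus that the producer fails to collect. Nevertheless, a number of responses logarithmic in the number of items suffices.

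### 1.1 Model

There are $m$ items. A *tariff* is a vector $p=(p_0,p_1,\dots,p_m)\ge 0$, where $p_0$ is an entrance fee. A customer has demands $d_1,\dots,d_m\ge0$ and a valuation $b$, scaled so that $\sum_{k=1}^m d_k\le1$ and $b\in[0,1]$. With $d_0=1$, her contract costs $d\cdot p$, and she accepts it if $d\cdot p\le b$. This is the affine pricing model of [6], except that the fee is one of the producer's prices. We write $e=(1,0,\dots,0)$.

A *market* is an arbitrary probability distribution of customers, for example the uniform distribution on $n$ customers. It is the same in every period. For unit costs $c\ge0$, the sales, profit and consumer surplus are

$$Q(p)=\mathbb E\big[d\,\mathbf 1\{d\cdot p\le b\}\big],\qquad \Pi(p)=(p-c)\cdot Q(p),\qquad S(p)=\mathbb E\,(b-d\cdot p)^+ .$$

Note that $\Pi\le1$ and $0\le S\le1$. Social welfare is

$$W(p)=\Psi(p)+\beta\,\Pi(p),\qquad \Psi(p)=\mathbb E\,\varphi\big((b-d\cdot p)^+\big), \tag{1}$$

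where $\beta\in[0,1]$ and $\varphi$ is concave, nondecreasing and 1-Lipschitz, with $\varphi(0)=0$.

The final regulation must let the producer recover a given sunk cost $F\ge0$. We compare it with the tariffs in a given subset $X$ of the box $B=c+[0,1]^{m+1}$. Unless stated otherwise, $X=B$. Let

$$\mathrm{OPT}(F)=\sup\{W(p):p\in X,\ \Pi(p)\ge F\}.$$

This bounds what a fully informed government can achieve with any regulation whose outcome lies in $X$ and breaks even. The objective of [6] has $\varphi(s)=\ln(1+s)$, $\beta=1$ and $F=0$. A linear $\varphi$ gives the classical *Ramsey problem*.

**Definition 1.** *A tariff $p$ is $\varepsilon$-optimal if $\Pi(p)\ge F$ and $W(p)\ge \mathrm{OPT}(F+\varepsilon)-\varepsilon$.*

Whenever we seek such a tariff, we assume that some tariff in $X$ earns at least $F+\varepsilon$.

The government knows nothing about the market. In each period it announces a *regulation*, which is a function $T$ from tariffs to $[0,\infty]$. The value $T(p)$ is the tax for charging $p$, and $\infty$ means that $p$ is forbidden. A *law* is a regulation with values in $\{0,\infty\}$. The *ceilings* $\alpha$ are the law that permits exactly the tariffs $p\le\alpha$.

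The producer either charges some $p$ and earns $\Pi(p)-T(p)$, or stays out and earns zero. His *response* is any choice whose payoff is within $\delta$ of the supremum. The government sees this choice. Where stated, it also sees *accounts*, which give $\Pi(p)$ up to $\delta$ and $Q(p)$ up to $\delta$ in the $\ell_1$-norm. Before the final regulation is in force, the producer may stay out, and recovery of $F$ is not guaranteed.

Regulation with little information is an old subject; see the survey [3]. The closest work is the process of Vogelsang and Finsinger [17], which permits the tariffs at which the previous period's sales would earn no more than they cost. For a myopic producer, and under conditions on the costs, it leads to prices that satisfy the first-order conditions of the Ramsey problem. A forward-looking producer can manipulate it [16]. The mechanism of Loeb and Magat [13] is efficient, but it requires known demand and pays the consumer surplus as a subsidy. Lewis and Sappington [12] treat unknown demand with a prior. Guo and Shmaya [7] minimize worst-case regret for one item in one period. In learning theory, Cesa-Bianchi, Colomboni and Kasy [4] learn a single welfare-maximizing tax rate, and Roth, Ullman and Wu [15] optimize from a follower's responses under concavity assumptions. We know of no earlier procedure that approaches the global optimum in our model in a number of periods polynomial in $m$ and $1/\varepsilon$.

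### 1.2 Our results

Let $0<\varepsilon\le1/2$ and

$$\Lambda=\min\{m,\ \varepsilon^{-6}\ln(m+1)\}.$$

The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$ only. Our algorithms are deterministic and tolerate $\delta$ of order $\varepsilon/\log(1/\varepsilon)$. While learning, they permit entrance fees and markups up to $O(1/\varepsilon)$.

For known unit costs, the government learns $S$ on all of $B$, up to $\varepsilon$, in $\tilde O(\varepsilon^{-2}\Lambda)$ periods of taxes without accounts. Alternatively, it can use $\tilde O(\varepsilon^{-3}\Lambda)$ periods of laws with accounts (Theorem 1). This stage is the same for all welfare functions (1). Within the same bounds, the government finds ceilings under which every response is $\varepsilon$-optimal (Theorem 2). If costs are reimbursed while learning, the result extends to unknown cost functions and to prices below cost (Corollary 1). For unknown unit costs, exact accounts and linear $\varphi$, we obtain $\varepsilon$-optimal ceilings without any transfers in $\tilde O(\varepsilon^{-3}m\ln(m+1))$ periods (Theorem 3).

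Ceilings thus suffice to enforce the optimum, but they do not suffice to find it. Any procedure that uses convex nondecreasing regulations, or dictates tariffs, needs $e^{\delta^2m/2}/(32m)$ periods on some market to reach a certain constant accuracy (Theorem 4). For fixed small $\varepsilon$ and $\delta$, the gap to Theorem 2 is doubly exponential. Finally, for fixed $\delta>0$, the dependence on $m$ in Theorem 1 is optimal (Theorem 5).

Several tools are borrowed. Charging an agent a forecast of his payoff, so that his best response exposes an error in the forecast, is the idea of Lahaie and Parkes [11]. We correct forecasts by multiplicative weights, as in Hardt and Rothblum [9], and we sparsify demands by Maurey's sampling argument [14]. Integration along rays is familiar in multiproduct pricing [2]. The main new step is Lemma 3. It shows that a producer who exposes only *underestimates of profit* thereby certifies *consumer surplus from both sides*.

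## 2 Learning the Market from the Producer's Prices

In Sections 2 and 3 we use the parameters

$$\eta=\frac{\varepsilon}{100},\qquad r=1-\eta,\qquad L=\min\{i\in\mathbb N:r^i\le\eta\},\qquad \gamma=\frac1{5L},\qquad H=\frac2\eta ,$$

and we assume $\delta\le\gamma/2$. We have $1/(2\eta)\le L\le1+\eta^{-1}\ln(1/\eta)$. Hence $\gamma\le\eta$ and $L\eta^2\le1$. Also, $1/\eta\le r^{-L}\le H$.

The government uses the producer to solve the following problem.

**Problem 1.** *Given a set $Y$ of tariffs and a forecast $f:Y\to[0,\infty)$, either find a* witness *$p\in Y$ with $\Pi(p)\ge f(p)+\gamma$, or* certify *that $\Pi\le f+5\gamma$ on $Y$.*

We call one solution of Problem 1 a *test*.

**Lemma 1.** *A test takes one period with a tax and no accounts, or $5L+1$ periods with laws and accounts.*

*Proof.* For the first claim, announce $T=f+2\gamma$ on $Y$ and forbid all other tariffs. If the producer charges $p$, then $\Pi(p)-f(p)-2\gamma\ge-\delta$, so $p$ is a witness. If he stays out, then $\Pi\le f+2\gamma+\delta$ on $Y$.

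For the second claim, permit $Y_i=\{p\in Y:f(p)\le i\gamma\}$ for $i=0,\dots,5L$ in turn. If the reported profit in period $i$ is at least $(i+2)\gamma$, the chosen tariff is a witness. If this never happens, then $\Pi\le(i+2)\gamma+2\delta$ on each $Y_i$. For a tariff with $f(p)\le1$, taking $i=\lceil f(p)/\gamma\rceil$ gives $\Pi(p)\le f(p)+5\gamma$. For the other tariffs, $\Pi(p)\le1<f(p)$. ∎

In the rest of this section $c$ is known, and we only consider tariffs $p=c+x$ with markups $x\ge0$. Replacing $b$ by $(b-d\cdot c)^+$ and $p$ by $x$ preserves each customer's surplus and her contribution to profit. We may therefore assume $c=0$.

For a customer $\theta=(d,b)$, define the *smoothed profit*

$$g_\theta(x)=\frac{(b-r\,d\cdot x)^+-(b-d\cdot x)^+}{\eta},\qquad G(x)=\mathbb E\,g_\theta(x)=\frac{S(rx)-S(x)}{\eta}.$$

Put $y=d\cdot x$. Then $g_\theta(x)$ equals $y$ if $y\le b$, lies in $[0,b]$ if $b<y\le b/r$, and is zero otherwise. Consequently, $0\le g_\theta\le1$ and

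$$\Pi(x)\le G(x)\le\Pi(rx)/r,\qquad S(rx)\le S(x)+\eta. \tag{2}$$

Write $x^i=r^{-i}x$ for integers $i$, and let

$$A(x)=\eta\sum_{i=0}^{L-1}\Pi(x^i).$$

This sum of profits along a ray measures the surplus that is lost along the ray.

**Lemma 2.** *For all $x\ge0$ we have $|A(x)-(S(x)-S(x^L))|\le\eta$. If $x_0\ge\eta$, then $S(x^L)=0$.*

*Proof.* By (2),

$$r\big(S(x^i)-S(x^{i+1})\big)\le\eta\,\Pi(x^i)\le S(x^{i-1})-S(x^i).$$

Sum over $i=0,\dots,L-1$. The left side gives $r(S(x)-S(x^L))\ge S(x)-S(x^L)-\eta$. The right side gives $S(rx)-S(x^{L-1})\le S(x)+\eta-S(x^L)$. If $x_0\ge\eta$, the fee in $x^L$ is at least 1, so no surplus remains. ∎

The main idea is as follows. Every ray with a positive fee starts at surplus $S(0)$ and ends at surplus zero. All these rays therefore carry the same total profit. If a model of the market has the right total and overestimates profit on one part of a ray, it must underestimate profit on another part. The producer is willing to point out the underestimate.

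**Lemma 3.** *Let $\hat S$ and $\hat G$ be the surplus and smoothed profit of a second market. If $\hat S(0)\le S(0)+5\eta$ and $\Pi\le\hat G+5\gamma$ on $[0,H]^{m+1}$, then $|\hat S-S|\le11\eta$ on $[0,1]^{m+1}$.*

*Proof.* Let $E=\hat S-S$ and $x\in[0,1]^{m+1}$. By Lemma 2, the hypothesis, and (2) for the second market,

$$
\begin{aligned}
S(x)-S(x^L)-\eta\ \le\ A(x)&\le\eta\sum_{i=0}^{L-1}\hat G(x^i)+5\gamma L\eta\\
&=\hat S(rx)-\hat S(x^{L-1})+\eta\ \le\ \hat S(x)-\hat S(x^L)+2\eta .
\end{aligned}
$$

Thus

$$E(x^L)\le E(x)+3\eta. \tag{3}$$

Suppose first that $x_0\ge\eta$. Then $E(x^L)=0$, so $E(x)\ge-3\eta$. Next, apply (3) to $x^{-L}$ in place of $x$. Every contract costs at most $2\eta$ under $x^{-L}$, so

$$E(x)\le E(x^{-L})+3\eta\le\hat S(0)-(S(0)-2\eta)+3\eta\le10\eta .$$

If $x_0<\eta$, raise the fee to $\eta$. Each of $S$ and $\hat S$ falls by an amount in $[0,\eta]$, so $E$ changes by at most $\eta$. ∎

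It remains to find such a second market. Let $M=\lceil(4H/(\eta\gamma))^2\rceil=\tilde O(\varepsilon^{-6})$. Let $\Theta$ be the set of customers whose demands and valuation are multiples of $1/M$. Since the demands sum to at most 1,

$$|\Theta|\le(M+1)\min\{(m+1)^M,(M+1)^m\},\qquad\text{so}\qquad \ln|\Theta|=\tilde O(\Lambda).$$

**Lemma 4.** *There is a market $\nu^*$ on $\Theta$ whose surplus and smoothed profit satisfy $|S^*-S|\le\eta\gamma/4$ and $|G^*-G|\le\gamma/2$ on $[0,H]^{m+1}$.*

*Proof.* Draw a customer $(d,b)$ from the true market. Make $M$ independent draws, each giving item $k$ with probability $d_k$ and no item with the remaining probability. Let $\tilde d_k$ be the relative frequency of item $k$, let $\tilde d_0=1$, and round $b$ down to a multiple $\tilde b$ of $1/M$. Let $\nu^*$ be the distribution of $(\tilde d,\tilde b)$.

For fixed $d$ and $x\in[0,H]^{m+1}$, the price $\tilde d\cdot x$ has mean $d\cdot x$ and standard deviation at most $H/(2\sqrt M)$. Hence $|S^*(x)-S(x)|\le H/(2\sqrt M)+1/M\le\eta\gamma/4$. Applying this at $x$ and $rx$ gives the second bound. ∎

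The government maintains a distribution $\nu$ on $\Theta$, initially uniform. An *update with $h:\Theta\to[0,1]$ and step $\Delta$* multiplies each $\nu(\theta)$ by $1+\Delta h(\theta)$ and renormalizes. The following bound is standard and holds for any finite set $\Theta$.

**Lemma 5.** *If a fixed distribution $\nu^*$ satisfies $\mathbb E_{\nu^*}h\ge\mathbb E_\nu h+\Delta$ at every update, there are at most $2\Delta^{-2}\ln|\Theta|$ updates.*

*Proof.* The relative entropy $\sum_\theta\nu^*(\theta)\ln(\nu^*(\theta)/\nu(\theta))$ is nonnegative and starts at no more than $\ln|\Theta|$. Since $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, an update changes it by

$$\ln(1+\Delta\mathbb E_\nu h)-\mathbb E_{\nu^*}\ln(1+\Delta h)\le\Delta(\mathbb E_\nu h-\mathbb E_{\nu^*}h)+\Delta^2/2\le-\Delta^2/2 .\qquad∎$$

The algorithm first estimates $S(0)$. For each of the $L$ tariffs $x$ in the sum $A(\eta e)$, it tests the forecasts $0,\gamma,2\gamma,\dots$ on $Y=\{x\}$. If $j\gamma$ is the first forecast to be certified, then $j\le5L$ and $j\gamma\le\Pi(x)\le(j+5)\gamma$. Substituting these values $j\gamma$ into $A(\eta e)$ gives a number $A_0$ with $A(\eta e)-\eta\le A_0\le A(\eta e)$. By Lemma 2 and $S(0)-\eta\le S(\eta e)\le S(0)$,

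$$S(0)-3\eta\le A_0\le S(0)+\eta. \tag{4}$$

This takes $O(L^2)$ tests. Now let $\hat S$ and $\hat G$ belong to the current market $\nu$, put $\Delta=\gamma/2$, and repeat the following.

1. If $\hat S(0)>A_0+4\eta$, update with $h(d,b)=1-b$.
2. Otherwise, test the forecast $\hat G$ on $[0,H]^{m+1}$. If the test gives a witness $x$, update with $h(\theta)=g_\theta(x)$. If it certifies the forecast, stop.

Both updates satisfy the condition of Lemma 5. In Step 1, by (4) and Lemma 4,

$$\mathbb E_{\nu^*}h-\mathbb E_\nu h=\hat S(0)-S^*(0)\ge\eta-\eta\gamma/4\ge\Delta .$$

In Step 2, by Lemma 4 and (2),

$$G^*(x)\ge\Pi(x)-\gamma/2\ge\hat G(x)+\Delta .$$

The algorithm therefore stops after $O(L^2\ln|\Theta|)$ tests. At that point $\hat S(0)\le S(0)+5\eta$ by (4), so Lemma 3 applies. Together with Lemma 1, this proves our first theorem.

**Theorem 1.** *Let the unit costs be known and let $\delta\le\gamma/2$. For every market, the government can construct a model market whose surplus satisfies $|\hat S-S|\le11\eta<\varepsilon$ on all of $B$. This takes $\tilde O(\varepsilon^{-2}\Lambda)$ periods with taxes and no accounts, or $\tilde O(\varepsilon^{-3}\Lambda)$ periods with laws and accounts.*

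## 3 Optimization of the Regulation

We now return to tariffs $p=c+x$ and regard $\hat S$ as a function of $p$. To find good ceilings, it suffices to find one good tariff. Indeed, suppose that $\Pi(\alpha)\ge\gamma$. Under the ceilings $\alpha$ the producer does not stay out, and every response $p\le\alpha$ satisfies

$$\Pi(p)\ge\Pi(\alpha)-\delta,\qquad\Psi(p)\ge\Psi(\alpha). \tag{5}$$

### 3.1 Ceilings for Any Welfare Function

By concavity, for $s\in[0,1]$ we can write

$$\varphi(s)=\varphi'(0)\,s-\int_{(0,1)}(s-z)^+\,d\omega(z),$$

where $\omega$ is a nonnegative measure of mass at most $\varphi'(0)\le1$. Subtracting $z$ from every customer's surplus is the same as adding $z$ to the fee. Hence

$$\Psi(p)=\varphi'(0)\,S(p)-\int_{(0,1)}S(p+ze)\,d\omega(z).$$

The same identity holds for $\hat\Psi$ and $\hat S$ in the model of Theorem 1. If $p\in B$ and $p+ze\notin B$, both surpluses vanish at $p+ze$. Thus, simultaneously for all $\varphi$,

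$$|\hat\Psi-\Psi|\le22\eta\quad\text{on }B. \tag{6}$$

For all $s\in\{0,\eta,2\eta,\dots\}$ and $\pi\in\{F,F+\eta,F+2\eta,\dots\}$ with $s,\pi\le1$, test the constant forecast $\pi$ on the set $\{p\in X:\hat\Psi(p)\ge s\}$. These are $O(\eta^{-2})$ tests. Among the pairs that give a witness, choose one that maximizes $s+\beta\pi$, and impose its witness $\alpha$ as ceilings.

To analyze this choice, let $p^*\in X$ satisfy $\Pi(p^*)\ge F+\varepsilon$. Take the largest grid values with $s\le\hat\Psi(p^*)$ and $\pi\le\Pi(p^*)-6\eta$. The corresponding test cannot certify its forecast, since its set contains $p^*$ and $\Pi(p^*)>\pi+5\gamma$. It therefore gives a witness. Moreover, $s\ge\Psi(p^*)-23\eta$ and $\pi\ge\Pi(p^*)-7\eta$.

It follows that the chosen pair satisfies $s+\beta\pi\ge W(p^*)-30\eta$. By (5) and (6), every response $p$ to the ceilings has $\Pi(p)\ge\pi\ge F$ and $\Psi(p)\ge s-22\eta$. Hence $W(p)\ge W(p^*)-52\eta$, and we obtain the following theorem.

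**Theorem 2.** *Let the unit costs be known and let $\delta\le\gamma/2$. For every market, welfare function (1), $F\ge0$ and $X\subseteq B$, the government can find ceilings under which every response is $\varepsilon$-optimal. This takes $\tilde O(\varepsilon^{-2}\Lambda)$ periods with taxes and no accounts, or $\tilde O(\varepsilon^{-3}\Lambda)$ periods with laws and accounts.*

The government only maintains $|\Theta|$ weights and evaluates sums over them. Given a way to evaluate $\varphi$ and membership in $X$, it needs a number of arithmetic operations that is polynomial in $m$ for fixed $\varepsilon$. The search for profitable tariffs, which is hard in general [5], stays with the producer.

For $F=0$ and $X=B$, the slack in Definition 1 costs little. Suppose that $p\in B$ has $\Pi(p)<\varepsilon$ and $W(p)>3\sqrt\varepsilon$. Then at least a fraction $\sqrt\varepsilon$ of the customers has surplus at least $\sqrt\varepsilon$. Adding $\sqrt\varepsilon$ to the fee gives a tariff in $B$ that earns at least $\varepsilon$ and loses at most $\sqrt\varepsilon$ in welfare.

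Next, let the production cost be any nonnegative function of the sales. If this cost is reimbursed during the algorithm of Section 2, the producer acts as if $c=0$. Lemma 1 and the selection of $\alpha$ use no property of profit other than $\Pi\le1$, so the selection can then be run with the true profit.

**Corollary 1.** *Let the cost be an unknown nonnegative function of the sales. If incurred costs are observed and reimbursed during the learning stage, Theorem 2 holds for every $X\subseteq[0,1]^{m+1}$, including tariffs that price items below cost.*

Finally, suppose that the producer maximizes discounted payoff with a known factor $\zeta<1$, and that the government can commit to its algorithm. We use the delay technique of [1, 8]. Keep each regulation for $\tau$ periods and use only the outcome of the first. The producer's optimal continuation values lie in $[0,1/(1-\zeta)]$. His choice in the first period thus affects his later payoff by at most $\zeta^\tau/(1-\zeta)$. This is at most $\gamma/2$ for some

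$$\tau=O\Big(\frac1{1-\zeta}\log\frac1{\varepsilon(1-\zeta)}\Big).$$

His choice is then a response in our sense. All upper bounds in this paper therefore hold for such a producer, with the number of periods multiplied by $\tau$.

### 3.2 Regulation by Law with Unknown Costs

We now give the government the information used by Vogelsang and Finsinger [17]. The unit costs $c\in[0,1]^{m+1}$ are unknown. Whenever the producer operates, the government sees his sales $q$ and total cost $c\cdot q$ exactly. It uses laws only. The objective is $W=\lambda S+\beta\Pi$ with $\lambda,\beta\in[0,1]$, and $X=B$.

The difficulty is that the rays of Lemma 2 start at the unknown point $c$. We estimate surplus optimistically over all possible starting points, and then check the ray that looks best.

Describe a customer by $(d,b,\kappa)$, where $\kappa=d\cdot c\in[0,2]$. She contributes $(d\cdot p-\kappa)\mathbf 1\{d\cdot p\le b\}\in[-2,1]$ to the profit. Let $Y=[0,1+H]^{m+1}$. Partition the set of all triples by a grid of width $\eta^2/(m(1+H)+1)$. For each $p\in Y$, both $d\cdot p-b$ and $d\cdot p-\kappa$ vary by at most $\eta^2$ within a cell. The logarithm of the number of cells is $O(m\log(m/\varepsilon))$.

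Let $u_\theta(p)$ and $v_\theta(p)$ be the supremum and infimum of the contribution over cell $\theta$. The true distribution $\nu^*$ over the cells satisfies

$$\mathbb E_{\nu^*}v_\theta\le\Pi\le\mathbb E_{\nu^*}u_\theta . \tag{7}$$

The government maintains a distribution $\nu$ over the cells, initially uniform, with $U=\mathbb E_\nu u_\theta$ and $V=\mathbb E_\nu v_\theta$. It also records linear equations for $c$. Let $C$ be their solution set in $[0,1]^{m+1}$.

For $c'\in C$ and $p\in c'+[0,1]^{m+1}$, let $x$ be $p-c'$ with its fee raised to $\eta$ if it is smaller. Define

$$R(p,c')=\{c'+x^i:0\le i<L\}\subseteq Y,\qquad J(p,c')=\eta\sum_{p'\in R(p,c')}U(p')^+ .$$

Along $R(p,c')$, every contract price rises by more than $\eta^2$ per step. Fix a cell. As long as all its members accept, $u_\theta-v_\theta\le\eta^2$. At the first point where some member rejects, $u_\theta-v_\theta\le3$. At all later points every member rejects, and $u_\theta=v_\theta=0$. Therefore

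$$\sum_{p'\in R(p,c')}\big(U(p')-V(p')\big)\le3+L\eta^2\le4. \tag{8}$$

The algorithm uses updates with step $\Delta=\gamma/3$.

1. Test the forecast $U^+$ on $Y$. If the test gives a witness $p$, update with $h=(2+u_\theta(p))/3$ and repeat Step 1.
2. For each $s\in\{0,\eta,2\eta,\dots\}$ with $s\le1$, permit for one period the tariffs $p$ with $J(p,c')\ge s$ for some $c'\in C$. Among the responses $p_s$ with $\Pi(p_s)\ge F+\gamma$, choose one that maximizes $\lambda s+\beta\Pi(p_s)$. Call it $\alpha$, call its level $\bar s$, and fix $c'\in C$ with $J(\alpha,c')\ge\bar s$.
3. For each $p'\in R(\alpha,c')$, permit only $p'$ for one period. Let $\bar\pi(p')=\Pi(p')$ if the producer operates, and $\bar\pi(p')=\gamma$ otherwise.
   - If $V(p')\ge\bar\pi(p')+\gamma$, update with $h=(1-v_\theta(p'))/3$ and return to Step 1.
   - If the producer sells $q$ and $c'\cdot q\ne c\cdot q$, record the observed value of $c\cdot q$ as an equation and return to Step 1.
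4. Impose the ceilings $\alpha$.

By (7) and $\Pi\le\bar\pi$, both updates satisfy the condition of Lemma 5. Each new equation is independent of the earlier ones, so at most $m+1$ are recorded. Hence there are $O(L^2m\log(m/\varepsilon))$ passes, each taking $O(L)$ periods.

For correctness, let $p^*\in B$ satisfy $\Pi(p^*)\ge F+\varepsilon$. Whenever Step 2 is reached, $\Pi\le U^++5\gamma$ on $Y$. Lemma 2 then gives $J(p^*,c)\ge S(p^*)-3\eta$, where the certificate, the lemma and the raised fee each account for one $\eta$. So $p^*$ is permitted at some level $s\ge S(p^*)-4\eta$. The response at that level earns at least $\Pi(p^*)-\delta\ge F+\gamma$. Thus $\alpha$ exists, and

$$\lambda\bar s+\beta\Pi(\alpha)\ge W(p^*)-4\eta-\delta. \tag{9}$$

Now suppose that Step 4 is reached. On $R(\alpha,c')$, let $\Pi'(p')=(p'-c')\cdot Q(p')\ge0$. If the producer operated at $p'$, then $\bar\pi(p')=\Pi'(p')$. Otherwise $\bar\pi(p')=\gamma$. In both cases $V(p')^+\le\Pi'(p')+2\gamma$. By (8) and Lemma 2, applied with costs $c'$,

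$$\bar s\le J(\alpha,c')\le\eta\sum_{p'\in R(\alpha,c')}\Pi'(p')+2\gamma L\eta+4\eta\le S(\alpha)+6\eta .$$

Combining this with (5) and (9), every response $p$ to the ceilings has $\Pi(p)\ge F$ and $W(p)\ge W(p^*)-10\eta-2\delta$. This proves the next theorem.

**Theorem 3.** *Let the market and the unit costs $c\in[0,1]^{m+1}$ be unknown, and let sales and total costs be observed exactly. Let $\varphi$ be linear, $X=B$ and $\delta\le\gamma/2$. After $\tilde O(\varepsilon^{-3}m\ln(m+1))$ periods of laws, the government can impose ceilings under which every response is $\varepsilon$-optimal.*

This theorem bounds the number of periods only. We make no claim about the government's computation.

## 4 Lower Bounds

In this section $c=0$ is known, and the government sees accounts with tolerance $\delta>0$.

### 4.1 Ceilings and Price Indices

**Definition 2.** *A regulation is* conventional *if it is convex, nondecreasing and lower semicontinuous, or if it permits exactly one tariff.*

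This class contains ceilings and any number of caps on price indices with nonnegative weights, and hence the constraints of [17]. It also contains linear penalties for exceeding such caps. The weights may depend on the whole history.

We construct a reference market and hide an improvement in it, as in lower bounds for statistical queries [10]. The additional point is that the producer, who knows the improvement, has no reason to reveal it.

For each item $k$, a mass $4/(5m)$ of customers demands one unit of $k$. For each ordered pair $(k,l)$, including $k=l$, a mass $1/(5m^2)$ demands half a unit of $k$ and half a unit of $l$. Their contracts cost $y_k=p_0+p_k$ and $y_{kl}=(y_k+y_l)/2$, respectively. In the reference market, each class accepts the price $y$ with probability

$$D(y)=\begin{cases}1,&0\le y\le1/4,\\ 1/(2\sqrt y),&1/4\le y\le1,\\ 0,&y>1.\end{cases}$$

The profit $yD(y)$ is concave on $[0,1]$. The quantity $\int_y^\infty D+2yD(y)$ equals 1 on $[1/4,1]$ and is smaller elsewhere. Marking the reference market by $\circ$, we get

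$$S^\circ+2\Pi^\circ\le1,\qquad\text{with equality if all }y_k\in[1/4,1]. \tag{10}$$

Fix a smooth function $\chi$ with compact support in $(1/4,1)$ such that $\chi(5/8)=-a<0$ and $\chi'(5/8)=0$. Put $\psi(y)=-y\chi'(y)$. Scale $\chi$ so that $|\chi''|\le1/4$, $|\psi''|\le1/8$, and $\chi,\chi',\psi,\psi'$ are bounded by 1 in absolute value.

For $\sigma\in\{-1,1\}^m$, the *market $\sigma$* changes the acceptance probability of pair $(k,l)$ to $D-\sigma_k\sigma_l\chi'$. On $(1/4,1)$ we have $D'\le-1/4$ and $(yD)''\le-1/8$. The new acceptance probability is therefore nonincreasing, and the profit of each class is still concave on $[0,1]$. Moreover,

$$S^\sigma-S^\circ=\frac1{5m^2}\sum_{k,l}\sigma_k\sigma_l\chi(y_{kl}),\qquad \Gamma(y):=\Pi^\sigma-\Pi^\circ=\frac1{5m^2}\sum_{k,l}\sigma_k\sigma_l\psi(y_{kl}). \tag{11}$$

Call a tariff *typical* for $\sigma$ if

$$\Big|\frac1m\sum_l\sigma_l\,h(y_{kl})\Big|\le\delta\qquad\text{for all }k\text{ and all }h\in\{\chi,\chi',\psi,\psi'\}.$$

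By Hoeffding's inequality, a fixed tariff fails to be typical for a uniformly random $\sigma$ with probability at most $8m\,e^{-\delta^2m/2}$.

The sales of item $k$ in the two markets differ by $-\frac{\sigma_k}{5m^2}\sum_l\sigma_l\chi'(y_{kl})$, and the mass of accepted contracts is the sum of all item sales. Also, $\partial\Gamma/\partial y_k=\frac{\sigma_k}{5m^2}\sum_l\sigma_l\psi'(y_{kl})$. Thus, at a typical tariff,

$$\max\{|S^\sigma-S^\circ|,\ |\Gamma|,\ \|\nabla\Gamma\|_1\}\le\delta/5,\qquad\|Q^\sigma-Q^\circ\|_1\le2\delta/5. \tag{12}$$

**Lemma 6.** *Let $T$ be conventional and not identically $\infty$. Then $\Pi^\circ-T$ has a maximizer $\hat p$, independent of $\sigma$, with the following property. Consider the choice that charges $\hat p$ if $\Pi^\circ(\hat p)\ge T(\hat p)$ and stays out otherwise. If $\hat p$ is typical for $\sigma$, this choice is a response in market $\sigma$.*

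*Proof.* We first find a maximizer $\hat p$ such that, whenever it is typical,

$$\sup(\Pi^\sigma-T)\le(\Pi^\sigma-T)(\hat p)+\delta/5. \tag{13}$$

This is trivial if $T$ permits only one tariff. Otherwise, let $P=\{p\ge0:y_k\le1\text{ for all }k\}$. Any tariff can be lowered into $P$ so that each $y_k$ becomes $\min\{y_k,1\}$. For each item with $y_k>1$, this gains $2/(5m)$ from the customers who demand only that item, and it loses at most $2/(5m)$ from pairs. The tax does not rise. So it suffices to maximize over $P$, in all our markets. Since $P$ is compact and $\Pi^\circ$ is continuous on it, we can fix a maximizer $\hat p\in P$ of $\Pi^\circ-T$.

Let $p\in P$ have finite tax, and put $p^{(t)}=\hat p+t(p-\hat p)$ for $0<t\le1$. The function $\Pi^\sigma-T$ is concave on $P$, and $\hat p$ is optimal in the reference market. Therefore

$$
\begin{aligned}
(\Pi^\sigma-T)(p)-(\Pi^\sigma-T)(\hat p)&\le\frac{(\Pi^\sigma-T)(p^{(t)})-(\Pi^\sigma-T)(\hat p)}{t}\\
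&\le\frac{\Gamma(\hat y+t(y-\hat y))-\Gamma(\hat y)}{t}.
\end{aligned}
$$

As $t\to0$, the last expression tends to $\nabla\Gamma(\hat y)\cdot(y-\hat y)\le\delta/5$. This proves (13).

If the reference payoff at $\hat p$ is nonnegative, charging $\hat p$ earns at least $-\delta/5$ in market $\sigma$ by (12). By (13), it is a response. If the reference payoff is negative, no tariff earns more than $2\delta/5$ in market $\sigma$, so staying out is a response. ∎

We now exhibit the hidden improvement. Let $p^\sigma$ have no fee, price 1 where $\sigma_k=1$, and price $1/4$ elsewhere. Let $t$ be the fraction of positive signs. The function $\psi$ vanishes at $1/4$, $5/8$ and 1. Hence $\Pi^\sigma(p^\sigma)=\Pi^\circ(p^\sigma)$, which is a polynomial $\pi(t)$ independent of $m$. By (10) and (11),

$$S^\sigma(p^\sigma)+2\Pi^\sigma(p^\sigma)=1+\tfrac25\,a\,t(1-t).$$

Set $\varepsilon_0=a/100$, $F=\pi(1/2)-2\varepsilon_0$ and $W=S+\Pi$. For large $m$, with probability at least $3/4$, the fraction $t$ is so close to $1/2$ that $|\pi(t)-\pi(1/2)|\le\varepsilon_0$ and $\frac25at(1-t)\ge9\varepsilon_0$. Then $p^\sigma$ earns between $F+\varepsilon_0$ and $F+3\varepsilon_0$, and

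$$\mathrm{OPT}(F+\varepsilon_0)\ge1-F+6\varepsilon_0 .$$

In contrast, let $\delta\le\varepsilon_0$ and let $p$ be typical with $\Pi^\sigma(p)\ge F$. By (10) and (12), $W(p)\le1+3\delta/5-F$. So $p$ is not $\varepsilon_0$-optimal.

In market $\sigma$, let the producer make the choice of Lemma 6 whenever it is a response. Let the accounts show the reference values whenever these are within the tolerance. Fix the government's random bits and run it for $N$ periods in the reference market. The resulting tariffs $\hat p$ do not depend on $\sigma$. If $N\le e^{\delta^2m/2}/(32m)$, all of them are typical with probability at least $3/4$. In that event, Lemma 6 and (12) show that the run in market $\sigma$ is identical. Averaging over the random bits and then fixing $\sigma$ gives the following theorem.

**Theorem 4.** *There are constants $\varepsilon_0,F>0$ such that the following holds for $W=S+\Pi$, all sufficiently large $m$, and $0<\delta\le\varepsilon_0$. For every randomized adaptive procedure that uses conventional regulations, there is a market, with responses and accounts of tolerance $\delta$, in which with probability at least $1/2$ no $\varepsilon_0$-optimal tariff is charged during the first $e^{\delta^2m/2}/(32m)$ periods.*

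### 4.2 Arbitrary Regulations

Let $m$ be even and $0<\delta\le1/2$. Every perfect matching between the first and second halves of the items defines a market. Each edge is a class of mass $2/m$ that demands half a unit of each endpoint and has valuations uniform on $[0,1]$. At contract price $y\le1$, its surplus per customer is $(1-y)^2/2$.

At most $2^{m/2}\lfloor m/4\rfloor!$ of the $(m/2)!$ matchings share more than half their edges with a given one. A greedy choice therefore gives $2^{\Omega(m\log m)}$ matchings, any two of which share at most half their edges.

Take two of them, and set the fee to zero. Independently on each edge of the first matching, price a random endpoint at 1 and the other at 0. The first market then has surplus $1/8$. For some outcome, at least $m/8$ edges of the second matching have equal prices at their endpoints. Half of all items have price 1, so exactly half of these edges have prices $(0,0)$. Their average surplus is thus $1/4$. Hence the two surplus functions differ by at least $1/32$ somewhere in $B$.

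It remains to count what the government can see in one period. In all these markets, profit is a function of the numbers $\min\{p_0+p_k,2\}$ and is 1-Lipschitz in their maximum norm. Rounding these numbers partitions the tariffs into $(1/\delta)^{O(m)}$ cells, on each of which profit varies by at most $\delta/2$.

Given a regulation, fix in each cell a representative whose tax is within $\delta/2$ of the infimum over the cell. The best choice among these representatives and staying out is a response. The sales of each item are at most $1/m$. Round them to multiples of $\delta/(2m)$, and round the mass of accepted contracts and the profit to multiples of $\delta/2$. This gives valid accounts. A period thus has only $(1/\delta)^{O(m)}$ possible outcomes, while an accuracy better than $1/64$ requires a different history for each of our matchings.

**Theorem 5.** *For even $m$ and $0<\delta\le1/2$, every deterministic procedure that learns $S$ on $B$ up to an error below $1/64$ needs $\Omega(\log m/\log(1/\delta))$ periods in the worst case, even with arbitrary regulations and accounts of tolerance $\delta$.*

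## 5 Conclusion

First, the three-level program can be solved approximately without customer data. With known unit costs and fixed accuracy, $O(\log m)$ responses determine the customers' welfare at every tariff in $B$, for all utilities in (1) at once. The government can choose its welfare function after it has learned the market.

Second, the instrument that enforces good prices need not be able to discover them. Ceilings enforce the optimum, but under any fixed positive tolerance, ceilings and price indices can take exponentially long to find it. A tax on forecast profit finds it in logarithmically many periods.

Several questions remain. Our errors are additive, and we have not optimized the powers of $1/\varepsilon$. We compete with prices below cost only when costs are temporarily reimbursed, and our bounds deteriorate as the producer becomes perfectly patient. Finally, Theorem 4 does not cover taxes that depend on current sales, such as the tax of [6]. It would be interesting to know how quickly that tax can find the optimum.
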